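\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbJ}{\mathbb{J}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HI}{\mathcal{H}}
\newcommand{\FM}{\mathcal{H}_{\mathrm{FM}}}
\newcommand{\MF}{\mathcal{H}_{\mathrm{MF}}^{\mathbb{D}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{On the threshold and the complexity of the subdifferential chain rule
for factorization machines and sparse matrix factorization}
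\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far overparameterization conditions for the equality-type Clarke chain rule can be improved for the factorization machine with $d_0$ features, all pairwise interactions, and latent dimension $d$. If $d\ge d_0-1$, the rule holds at every point for every locally Lipschitz loss; the earlier bound was $2d_0-1$. If $d=d_0-2$, it can fail, and a rank and connectivity test identifies the points where it holds for all such losses. If $d=d_0-k$ for a fixed $k\ge3$, recognizing these points is NP-hard. For $k=3$, hardness persists for one explicit signed sum of shifted ReLUs, as does hardness of testing Clarke stationarity. For matrix factorization with a given pattern of observed entries, we show that deciding whether the rule holds at a given point for all locally Lipschitz losses is $\forall\exists\R$-complete for every fixed $d\ge2$.

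\medskip
\noindent{\bf Keywords:} subdifferential chain rule, local surjection property, factorization machine, matrix factorization, NP-hardness, theory of the reals

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 15A23, 49J52, 68Q17, 90C26
\end{abstract}

\section{Introduction}

Applying the chain rule formally to a nonsmooth loss of a smooth model produces a set that may be strictly larger than the Clarke subdifferential. A test based on this set can therefore accept a point that is not stationary. For two-layer ReLU networks, Tian and So~\cite[Theorem~14]{TS23} found a necessary and sufficient condition for the two sets to agree, and it can be checked in polynomial time.

Guan and So~\cite{GS} asked whether this theory extends to multilinear models. Using the local surjection property, they proved that the chain rule holds everywhere for $m\times n$ matrix factorization (MF) when the latent dimension satisfies $d\ge m+n+\min\{m,n\}$, and for the factorization machine (FM) with $d_0$ features when $d\ge 2d_0-1$. They proposed improving these conditions by exploiting piecewise-linear losses or sparse data. For fully observed MF, the points of local surjectivity are described by rank conditions at every $d$~\cite{Behrends,NR}. One might expect similar descriptions for the FM and for sparse MF.

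We show that, unless $\mathrm{P}=\mathrm{NP}$, neither has an efficiently checkable description in general. For the FM we find the exact dimension at which such descriptions stop. The chain rule holds everywhere for $d\ge d_0-1$ (Theorem~\ref{thm:one}). For $d=d_0-2$, a polynomial-time test decides whether it holds at a given point for all locally Lipschitz losses (Theorem~\ref{thm:two}). Our main result is that this question is NP-hard for $d=d_0-k$ with any fixed $k\ge3$ (Theorem~\ref{thm:three}). Piecewise linearity does not help: for $k=3$, it is NP-hard even for a separable loss made of shifted ReLUs, only one of which has a negative sign. For MF with an arbitrary observation pattern, we determine the complexity exactly. Validity at a given point for all locally Lipschitz losses is $\forall\exists\R$-complete for each fixed $d\ge2$, and also when $d\ge m+n-(m+n)^{\gamma}$ for any fixed $\gamma>0$ (Theorem~\ref{thm:sparse}).

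The jump at $k=3$ has a simple source. At a point of rank $d=d_0-k$, local surjectivity of the FM reduces to $k(k-1)/2$ multiaffine equations. A nonzero multiaffine function changes sign at each of its zeros, which settles $k=2$. On the zero set of a second multiaffine function, however, it can have a strict local minimum. We show that for the particular functions arising from an FM, this minimum can be degenerate, with a fourth-order term that encodes the independence number of a graph.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} starts with a small counterexample, then treats the FM in order of decreasing dimension, and ends with sparse MF. Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\one$ for the all-one vector, $\bbB$ for a closed Euclidean unit ball, and $J_{\HI}$ for the Jacobian of $\HI$. The $i$-th column of $P$ is $p_i$. Matrices carry the trace inner product. A matrix is \emph{hollow} if it is symmetric with zero diagonal, and PSD means positive semidefinite. Inputs to decision problems are rational and written in binary.

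\subsection{Generalized differentiation theory}

The Clarke subdifferential $\partial_Cf(x)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla f(x_j)$ along sequences $x_j\to x$. These sequences may be required to avoid any given null set~\cite[Theorem~2.5.1]{Clarke}. If $\HI$ is $C^1$ and $\ell$ is locally Lipschitz, then
\begin{equation}\label{eq:chain}
\partial_C(\ell\circ\HI)(x)\subseteq J_{\HI}(x)^{\T}\partial_C\ell(\HI(x)).
\end{equation}

\begin{definition}
The chain rule \emph{holds} for $\ell$ at $x$ if (\ref{eq:chain}) is an equality. It holds \emph{universally} at $x$ if it holds there for every locally Lipschitz $\ell$. The map $\HI$ is \emph{locally surjective} at $x$ if it sends every neighborhood of $x$ onto a neighborhood of $\HI(x)$.
\end{definition}

Local surjectivity implies the chain rule~\cite[Theorem~2.3.10]{Clarke}. We need the following elementary converse.

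\begin{lemma}\label{lem:universal}
The chain rule holds universally at $x$ if and only if $J_{\HI}(x)=0$ or $\HI$ is locally surjective at $x$.
\end{lemma}

\begin{proof}
If $J_{\HI}(x)=0$, both sides of (\ref{eq:chain}) equal $\{0\}$, being nonempty. Now suppose that $\HI$ is not locally surjective at $x$. For some $t>0$, the point $\HI(x)$ lies on the boundary of the compact set $\HI(x+t\bbB)$. Choose disjoint balls $z_j+r_j\bbB$ outside this set that shrink to $\HI(x)$, and put $\ell(z)=\sup_j\max\{r_j-\|z-z_j\|,0\}$. Then $\ell$ is $1$-Lipschitz and $\partial_C\ell(\HI(x))=\bbB$, while $\ell\circ\HI$ vanishes near $x$. So equality in (\ref{eq:chain}) forces $J_{\HI}(x)=0$.
\end{proof}

\subsection{The two models}

Following~\cite{GS}, we consider
\begin{align*}
\FM(P)&=(p_i^{\T}p_j)_{1\le i<j\le d_0}, && P\in\R^{d\times d_0},\\
\MF(X,Y)&=(x_i^{\T}y_j)_{(i,j)\in\bbD}, && X\in\R^{d\times m},\ Y\in\R^{d\times n},
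\end{align*}
where $d\ge1$ and $\bbD\subseteq[m]\times[n]$. The FM map in~\cite{GS} has nonzero weights on its coordinates, which can be absorbed into the loss. We study $\FM$ through Gram matrices.

\begin{definition}
A PSD matrix $M$ is \emph{$k$-stable} if, for every $\eps>0$ and every sufficiently small hollow $E$, there is a vector $s$ with $\|s\|\le\eps$ such that $M+E+\diag(s)$ is PSD with nullity at least $k$.
\end{definition}

\begin{lemma}\label{lem:gram}
The map $\FM$ is locally surjective at $P$ if and only if $P^{\T}P$ is $(d_0-d)$-stable.
\end{lemma}

\begin{proof}
Necessity follows from continuity. For sufficiency we use the openness of $P\mapsto P^{\T}P$ onto its range~\cite[Theorem~9]{NR}. To recall why this holds, let $P_j^{\T}P_j\to P^{\T}P$. The $P_j$ are bounded, and each of their limit points equals $OP$ for some orthogonal $O$. Hence $O_jP_j\to P$ for suitable orthogonal $O_j$.
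\end{proof}

\subsection{Sources of hardness}

Deciding whether the independence number $\alpha(\Gamma)$ of a graph is at least a given integer is NP-hard. We use its quadratic formulation.

\begin{fact}[Motzkin and Straus~\cite{MS}]\label{fact:MS}
If $A_\Gamma$ is the adjacency matrix of $\Gamma$, the minimum of $z^{\T}(I+A_\Gamma)z$ over the standard simplex is $1/\alpha(\Gamma)$.
\end{fact}

The class $\forall\exists\R$ consists of the problems reducible in polynomial time to deciding sentences $\forall u\,\exists w:\varphi(u,w)$, where $u,w$ are real vectors and $\varphi$ is a Boolean combination of integer polynomial inequalities. It contains $\Pi_2^{\mathrm{p}}$, and hence NP and coNP.

\begin{fact}[Schaefer and \v{S}tefankovi\v{c}~\cite{SS}]\label{fact:SS}
It is $\forall\exists\R$-complete to decide sentences
\begin{equation}\label{eq:sentence}
\forall u\in[0,1]^p\ \exists w\in[0,1]^q:\ f(u,w)>0,
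\end{equation}
where $f$ is an integer polynomial whose degree is at most a suitable absolute constant.
\end{fact}

\section{Threshold and complexity of the chain rule}\label{sec:main}

\subsection{A failure of the chain rule for a sum of ReLUs}

For $d\le d_0-2$, the map $\FM$ is not locally surjective at the origin~\cite[Section~3.3]{GS}. This does not refute the chain rule, since the Jacobian vanishes there. To obtain actual failures, we associate with a point $P$ the loss
\begin{equation}\label{eq:loss}
\ell_P(z)=\sum_{i<j}\kappa_{ij}\max\{z_{ij}-p_i^{\T}p_j,\,0\},\qquad \kappa_{13}=-1,\quad \kappa_{ij}=1\text{ otherwise}.
\end{equation}
Then $\ell_P\circ\FM$ is an FM training loss for the samples $e_i+e_j$, which satisfy the data qualification of~\cite[Section~3.3]{GS}. Since $0\in\partial_C\ell_P(\FM(P))$, the formal chain rule always declares $P$ stationary.

If $W$ is the hollow matrix with upper entries $w$, then $J_{\FM}(P)^{\T}w=PW$. Borrowing a term from rigidity theory~\cite{CW}, we call a hollow $W$ with $PW=0$ a \emph{stress}. We call $P$ \emph{jammed} if it has a neighborhood containing no $P'$ with $\FM(P')<\FM(P)$ in every coordinate.

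\begin{lemma}\label{lem:jam}
If $P$ is jammed and every nonzero stress satisfies $W_{13}W_{23}>0$, then $0\notin\partial_C(\ell_P\circ\FM)(P)$. In particular, the chain rule fails for $\ell_P$ at $P$.
\end{lemma}

\begin{proof}
At almost every $P'$ near $P$, no argument of a ReLU in (\ref{eq:loss}) is zero, and so at least one is positive. Every Clarke subgradient at $P$ therefore equals $J_{\FM}(P)^{\T}(\kappa_{ij}\theta_{ij})_{i<j}$ for some nonzero $\theta\ge0$. If it vanished, we would have a nonzero stress with $W_{13}W_{23}\le0$.
\end{proof}

\begin{example}\label{ex:fail}
Let $d=d_0-2\ge2$ and $P=(e_1,-e_1,e_2,-e_2,e_3,\dots,e_d)$. We have $\FM(P)\le0$, and $\R^d$ contains at most $d+1$ vectors with pairwise negative inner products (see, e.g.,~\cite[Corollary~4]{NGTB}). Thus $P$ is jammed. Its kernel is spanned by $u=e_1+e_2$ and $v=e_3+e_4$, so the stresses are the multiples of $uv^{\T}+vu^{\T}$. By Lemma~\ref{lem:jam}, the chain rule fails for $\ell_P$ at $P$.
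\end{example}

\subsection{Exact conditions for the factorization machine when $d\ge d_0-2$}

One more dimension removes every failure. The proof uses the eigenvalue shift familiar from factor analysis (see, e.g.,~\cite[Section~2]{TVX}).

\begin{theorem}\label{thm:one}
If $d\ge d_0-1$, then $\FM$ is locally surjective everywhere, and the chain rule holds universally at every point.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gram} to $M=P^{\T}P$. If $M$ is nonsingular, then $d\ge d_0$ and $s=0$ works. Otherwise take $s=-\lambda_{\min}(M+E)\one$, which tends to zero with $E$.
\end{proof}

Since $\MF(X,Y)$ consists of coordinates of $\FM$ at $P=(X,Y)$, it is locally surjective everywhere when $d\ge m+n-1$. This consequence can also be read off from~\cite{Behrends}; see~\cite[Proposition~7]{NR}.

For the next dimension, let $\Gamma_P$ be the graph on $[d_0]$ in which distinct $i,j$ are adjacent when $p_i^{\T}p_j\ne0$.

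\begin{theorem}\label{thm:two}
Let $d=d_0-2$. Then $\FM$ is locally surjective at $P$ if and only if some connected component $\mathbb{S}$ of $\Gamma_P$ satisfies
\[
\dim\operatorname{span}\{p_i:i\in\mathbb{S}\}\le|\mathbb{S}|-2.
\]
The chain rule holds universally exactly at these points and at the origin.
\end{theorem}

\begin{proof}
The matrix $M=P^{\T}P$ is block diagonal, with one block per component. By Lemmas~\ref{lem:universal} and~\ref{lem:gram}, we must show that it is $2$-stable exactly when some block has nullity at least two. Let $\bbJ$ index the complement of a maximal independent set of columns of $P$. Then $|\bbJ|\ge2$, and the number of indices of $\bbJ$ in a block is the nullity of that block.

Suppose that each block has nullity at most one. Let $E$ be a small nonzero multiple of the adjacency matrix of a path through $\bbJ$. For small $s$, the Schur complement of $M+E+\diag(s)$ onto $\bbJ$ is tridiagonal with nonzero entries next to the diagonal. Its nullity is at most one, so $M$ is not $2$-stable.

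Suppose instead that two indices $a,b\in\bbJ$ lie in the same block. Add arbitrarily small positive numbers to the diagonal entries indexed by $\bbJ\setminus\{a,b\}$. It suffices to show that the resulting matrix, still called $M$, is $2$-stable. It has nullity two, and deleting $a$ and $b$ leaves a positive definite matrix. For $s$ supported outside $\{a,b\}$, let $\phi(E,s)$ be the minor of $M+E+\diag(s)$ obtained by deleting row $b$ and column $a$. It is multiaffine in $s$, and $\phi(0,0)=0$.

Take a shortest path $a=i_0,\dots,i_l=b$ in $\Gamma_P$. In $\phi(0,s)$, the product of all $s_i$ with $i$ off this path has coefficient $\pm M_{i_0i_1}\cdots M_{i_{l-1}i_l}\ne0$, because the corresponding submatrix is triangular. The mean of $\phi(0,\cdot)$ over any cube centered at zero is $\phi(0,0)=0$. Hence it takes both signs in the cube. So does $\phi(E,\cdot)$ for all small $E$, and it therefore has a zero in the cube. At this zero, the Schur complement onto $\{a,b\}$ is small and diagonal. Choosing $s_a,s_b$ to cancel it gives a PSD matrix of nullity two.
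\end{proof}

\subsection{Hardness for the factorization machine when $d\le d_0-3$}

We now show that Theorem~\ref{thm:two} has no tractable analogue one dimension lower, unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:three}
Fix $k\ge3$. Given $P\in\Q^{d\times d_0}$ with $d=d_0-k$, each of the following is NP-hard to decide:
\begin{enumerate}
\item[(a)] whether $\FM$ is locally surjective at $P$;
\item[(b)] whether the chain rule holds universally at $P$.
\end{enumerate}
For $k=3$, so is each of the following:
\begin{enumerate}
\item[(c)] whether the chain rule holds at $P$ for the loss $\ell_P$ in (\ref{eq:loss});
\item[(d)] whether $0\in\partial_C(\ell_P\circ\FM)(P)$.
\end{enumerate}
\end{theorem}

Perturbing the diagonal of a matrix changes its Schur complements through expressions of the form
\begin{equation}\label{eq:R}
R_A(t)=(I-TA)^{-1}T=T+TAT+TATAT+\cdots,\qquad T=\diag(t),
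\end{equation}
with $A$ symmetric. We first encode a graph in two linear functionals of $R_A(t)$, and then realize these functionals by an FM.

\subsubsection{A gadget on four indices}

Minimizing out the nondegenerate variables at a critical point subtracts a sum of squares from the quartic term. To produce a local minimum, we need a positive quartic term and control over what is subtracted. The following data provide both. Put
\[
a=\begin{pmatrix}-2\\-1\\1\\2\end{pmatrix},\qquad
h=\begin{pmatrix}-1\\3\\3\\-1\end{pmatrix},\qquad
K^\circ=-\frac1{44}\begin{pmatrix}0&32&9&68\\32&0&10&9\\9&10&0&32\\68&9&32&0\end{pmatrix},
\]
and let $A^\circ$ be the hollow matrix with $A^\circ_{ij}=K^\circ_{ij}/(a_i-a_j)^2$. In the local coordinates $\xi=R_{A^\circ}(t)\one=t+O(\|t\|^2)$, define
\[
g(\xi)=\sum_{i,j}(a_i-a_j)^2R_{A^\circ}(t)_{ij}.
\]

\begin{lemma}\label{lem:gadget}
The matrix $K^\circ$ is positive definite on $\one^\perp$. Moreover,
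$g(\xi)=\xi^{\T}K^\circ\xi+g_3(\xi)+g_4(\xi)+O(\|\xi\|^5)$, where the cubic and quartic forms satisfy $\nabla g_3(h)=3\cdot\one$ and $g_4(h)=4$.
\end{lemma}

\begin{proof}
Reversing the indices preserves $K^\circ$, so $\one^\perp$ splits $K^\circ$-orthogonally into the multiples of $(1,-1,-1,1)$ and the vectors $(-u,-v,v,u)$. On these vectors, the form $44K^\circ$ equals $8$ and $136u^2-92uv+20v^2$, respectively. The latter is positive definite, since $92^2<4\cdot136\cdot20$.

Define the operator $(Nz)_i=\sum_jA^\circ_{ij}\xi_j(z_i-z_j)$ and the bilinear form $(y,z)_\xi=\sum_i\xi_iy_iz_i$. Then $N$ is self-adjoint for this form, and
\[
2(z,Nz)_\xi=\sum_{i,j}A^\circ_{ij}\xi_i\xi_j(z_i-z_j)^2.
\]
Let $z=(I+N)^{-1}a$. From $\xi_i=t_i(1+(A^\circ\xi)_i)$ we get
\[
\xi_iz_i-t_i\sum_jA^\circ_{ij}\xi_jz_j=t_i(z+Nz)_i=t_ia_i,
\]
that is, $R_{A^\circ}(t)a=(\xi_iz_i)_i$. Consequently
\[
g=2(a,a-z)_\xi=2(a,Na-N^2a+N^3a-\cdots)_\xi.
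\]
The quadratic term is $\xi^{\T}K^\circ\xi$. With $F_i=(Na)_i=\sum_{j\ne i}K^\circ_{ij}\xi_j/(a_i-a_j)$, the next two are
\[
g_3=-2\sum_i\xi_iF_i^2,\qquad g_4=\sum_{i,j}A^\circ_{ij}\xi_i\xi_j(F_i-F_j)^2.
\]
At $\xi=h$ we have $F_3=-(-3+15+32)/44=-1$ and $F_4=-(-17+9+96)/44=-2$, so $F=-a$ by symmetry. Also $K^\circ h=(-5,1,1,-5)^{\T}/4$. Hence $g_4(h)=h^{\T}K^\circ h=4$ and
\[
\partial_jg_3(h)=-2a_j^2+4\sum_{i\ne j}\frac{h_ia_iK^\circ_{ij}}{a_i-a_j}=2a_j^2+4(K^\circ h)_j=3.\qedhere
\]
\end{proof}

\subsubsection{Encoding a graph}

Let $\Gamma$ have $\nu\ge2$ vertices and let $r\in[\nu]$. Set
\[
C=(r-\tfrac12)(I+A_\Gamma)-\one\one^{\T},\qquad Q=144\,(8I-\nu^{-2}C)^{-1}.
\]
The entries of $C$ are at most $\nu$ in absolute value, so $Q$ is positive definite.

The index set $\bbI$ consists of $2\nu$ \emph{clusters} $\{c\}\times[4]$, for $c=\pm1,\dots,\pm\nu$, and one singleton cluster $\{0\}$. Since $\one^{\T}h=4$, the restrictions of $\xi\in\R^{\bbI}$ to the clusters $\pm j$ can be written uniquely as
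\begin{equation}\label{eq:coords}
\xi^{\pm j}=(y_j\pm x_j)h+\tau_{\pm j},\qquad \tau_{\pm j}\in\one^\perp,\quad j\in[\nu].
\end{equation}
With $w=(y,\tau)$, the pair $(x,w)$ is a coordinate system on the hyperplane $\one^{\T}\xi=0$. Define a quadratic form on $\R^{\bbI}$ and a hollow matrix by
\[
B(\xi)=y^{\T}Qy+\sum_c\tau_c^{\T}K^\circ\tau_c,\qquad K_{pq}=-\tfrac12B(e_p-e_q).
\]
The form $B$ depends only on $w$ and is positive definite in $w$. Expanding $B(e_p-e_q)$ shows that $\xi^{\T}K\xi=B(\xi)$ when $\one^{\T}\xi=0$. On each four-element cluster, $K$ equals $K^\circ$.

For a parameter $0<\eta\le1/(10\nu)$, assign to the indices the distinct numbers
\[
\delta_0=0,\qquad \delta_{(\pm j,i)}=\pm(j+\eta a_i).
\]
Let $v(\delta)=(1,\delta,\delta^2)^{\T}$, and define symmetric $3\times3$ matrices $\Omega,\Lambda$ by
\[
v(\delta)^{\T}\Omega v(\delta')=(\delta-\delta')^2,\qquad
v(\delta)^{\T}\Lambda v(\delta')=1-\tfrac58\eta^2(\delta^2+\delta'^2)+\tfrac14\eta^4\delta^2\delta'^2.
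\]
Write $W_{pq}=v(\delta_p)^{\T}\Omega v(\delta_q)$ and $L_{pq}=v(\delta_p)^{\T}\Lambda v(\delta_q)$, and note that $L_{pp}\ge1/2$. Let $A$ be the hollow matrix with
\[
A_{pq}=\eta^2K_{pq}L_{pp}L_{qq}/W_{pq}\qquad(p\ne q).
\]
Our two functionals are
\[
\lambda(t)=\langle L,R_A(t)\rangle,\qquad \psi(t)=\eta^{-2}\langle W,R_A(t)\rangle.
\]

\begin{proposition}\label{prop:encode}
A rational $\eta$ with the following properties can be computed in polynomial time. If $\alpha(\Gamma)\ge r$, then $\psi$ takes both signs on $\{\lambda=0\}$ arbitrarily near the origin. If $\alpha(\Gamma)<r$, then $\psi\ge0$ on $\{\lambda=0\}$ near the origin.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a quartic form.} Use the local coordinates
\[
\xi_p=\sum_qL_{pq}R_A(t)_{pq}=L_{pp}t_p+O(\|t\|^2),
\]
in which $\lambda=\one^{\T}\xi$. The expansion of $\psi$ starts with $\xi^{\T}K\xi$. On $\{\lambda=0\}$ we thus have
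\[
\psi=B(w)+\psi_3(x,w)+\psi_4(x,w)+\cdots,
\]
with $\psi_j$ homogeneous of degree $j$. The permutation $(c,i)\mapsto(-c,i)$ preserves $K$, $W$ and $L$. It therefore commutes with $t\mapsto\xi$ and preserves $\psi$. Since it sends $(x,0)$ to $(-x,0)$, we have $\psi_3(x,0)=0$. Put $b(x)=\nabla_w\psi_3(x,0)$. Giving weight one to $x$ and weight two to $w$ yields
\begin{equation}\label{eq:weighted}
\psi=\Psi(x,w)+O\big((\|x\|^4+\|w\|^2)^{5/4}\big),\qquad
\Psi(x,w)=B(w)+b(x)^{\T}w+\psi_4(x,0).
\end{equation}
Let $f_\eta(x)=\min_w\Psi(x,w)$, which is a quartic form. If $f_\eta$ is positive definite, then $\Psi$ is positive away from the origin. By weighted homogeneity it dominates the remainder in (\ref{eq:weighted}), so $\psi\ge0$ locally. If $f_\eta$ takes a negative value, choose $(x,w)$ with $\Psi(x,w)<0$. For small $\eps>0$, the function $\psi$ is then negative at $(\eps x,\eps^2w)$, and it is positive at $(0,\eps w')$ for any fixed $w'\ne0$.

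\emph{Step 2: the limit $\eta\to0$.} By (\ref{eq:R}), $R_A(t)_{pq}$ is a sum over walks from $p$ to $q$. If $p=(c,i)$ and $q=(c,j)$ lie in one cluster, then
\[
\eta^{-2}W_{pq}=(a_i-a_j)^2,\qquad A_{pq}=A^\circ_{ij}L_{pp}L_{qq}.
\]
If they lie in different clusters, then $W_{pq}\ge1/4$ and $A_{pq}$ carries a factor $\eta^2$. Every Taylor coefficient of $\xi(t)$ and $\psi(t)$ therefore extends analytically to $\eta=0$. In this limit $L_{pq}=1$, $\xi_0=t_0$, and $\xi^c=R_{A^\circ}(t^c)\one$.

Sort the walks contributing to $\psi$ by their number of steps between clusters. Those with no such step contribute $\sum_cg(\xi^c)$. Those with at least two vanish in the limit. For a walk from $p'$ to $q'$ whose only such step is $p\to q$, we have
\[
\eta^{-2}W_{p'q'}A_{pq}=K_{pq}L_{pp}L_{qq}\,W_{p'q'}/W_{pq}\longrightarrow K_{pq}.
\]
Summing over the parts of the walk before and after this step gives $K_{pq}\xi_p\xi_q$. Thus, at $\eta=0$,
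\[
\psi=\xi^{\T}K\xi+\sum_c\big(g_3(\xi^c)+g_4(\xi^c)\big)+O(\|\xi\|^5).
\]
Lemma~\ref{lem:gadget} and (\ref{eq:coords}) now give
\[
\Psi=y^{\T}Qy+\sum_c\tau_c^{\T}K^\circ\tau_c+24\sum_jx_j^2y_j+8\sum_jx_j^4.
\]
With $z=(x_j^2)_j$, minimization over $w$ yields
\[
f_0(x)=8\|z\|^2-144\,z^{\T}Q^{-1}z=\nu^{-2}z^{\T}Cz.
\]
By Fact~\ref{fact:MS}, the minimum of $f_0$ on the unit sphere is $\nu^{-2}\big((r-\frac12)/\alpha(\Gamma)-1\big)$. This is at most $-1/(2\nu^3)$ if $\alpha(\Gamma)\ge r$, and at least $1/(2\nu^3)$ otherwise.

\emph{Step 3: the choice of $\eta$.} Computing $f_\eta$ involves walks of at most three steps, inversion of $t\mapsto\xi$ to a fixed order, and the inverse of the matrix of $B$ in the variables $w$. The last does not depend on $\eta$. Each coefficient of $f_\eta$ is therefore a polynomial of bounded degree, with rational coefficients of bit size $\nu^{O(1)}$, in the quantities
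\[
\eta,\qquad L_{pq},\qquad 1/L_{pp},\qquad W_{pq}^{\pm1}\ \ (p,q\text{ in different clusters}).
\]
These quantities and their derivatives in $\eta$ are bounded by $\nu^{O(1)}$ on $[0,1/(10\nu)]$. Hence $|f_\eta-f_0|\le2^{\nu^{c_0}}\eta$ on the unit sphere, for an absolute integer $c_0$. For $\eta=2^{-\nu^{c_0}}/(10\nu^3)$, the minima of $f_\eta$ and $f_0$ on the sphere have the same sign. Step~1 finishes the proof.
\end{proof}

\subsubsection{Realization by a factorization machine}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Take $\eta$ from Proposition~\ref{prop:encode}. Regard $v(\delta)$ as a vector in $\R^k$, and $\Omega,\Lambda$ as $k\times k$ matrices, by appending zeros. Let $\mathbb{U}$ be the orthogonal complement of $\{\Omega,\Lambda\}$ in the symmetric $k\times k$ matrices, and let $\Pi$ be the orthogonal projector onto $\mathbb{U}$.

\emph{Step 1: the Gram matrix.} We choose rational \emph{anchors} $u_l\in\R^k$ such that the matrices $u_lu_l^{\T}$ form a basis of $\mathbb{U}$. Observe that
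\[
v(\delta)^{\T}\Omega v(\delta)=0,\qquad v(\delta)^{\T}\Lambda v(\delta)=(1-\eta^2\delta^2)(1-\eta^2\delta^2/4).
\]
For $k=3$, take $v(\theta)$ with $\theta\in\{\pm1/\eta,\pm2/\eta\}$. Their outer products lie in the four-dimensional space $\mathbb{U}$ and are independent by the Vandermonde determinant. For $k>3$, the outer products of $v(\theta)$, $v(\theta)+e_i$ and $v(\theta)+e_i+e_j$, for the same $\theta$ and $4\le i\le j\le k$, span $\mathbb{U}$, and we select a basis. In either case $\mathbb{U}$ contains a positive definite matrix, so the anchors span $\R^k$.

Let the rows of $V$ be $v(\delta_p)^{\T}$ for $p\in\bbI$, followed by the anchors. Let $\bbJ$ index $k$ independent anchors. Let the columns of $U$ be the standard basis vectors indexed by the remaining rows, so that $(V,U)$ is invertible. Put $\mu=1+\sum_{p,q}|A_{pq}|$. Let $G$ be block diagonal, equal to $A+\mu I$ on $\bbI$, to zero on $\bbJ$, and to the identity on the other anchors. The conditions
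\[
MV=0,\qquad U^{\T}MU=(U^{\T}GU)^{-1}
\]
define a rational PSD matrix $M$ of nullity $k$.

\emph{Step 2: reduction to one equation.} For small symmetric $Z$, write $M+Z$ in the basis $(V,U)$. Its second diagonal block is positive definite. Since $G=U(U^{\T}MU)^{-1}U^{\T}$, the Woodbury identity shows that the Schur complement is
\[
S(Z)=V^{\T}Z(I+GZ)^{-1}V.
\]
So $M+Z$ has nullity at least $k$ exactly when $S(Z)=0$, and it is then PSD. Put $t_p=-s_p/(1+\mu s_p)$ for $p\in\bbI$. Then
\begin{equation}\label{eq:S}
S(\diag(s))=\sum_l\frac{s_l}{1+G_{ll}s_l}\,u_lu_l^{\T}-\sum_{p,q\in\bbI}R_A(t)_{pq}\,v(\delta_p)v(\delta_q)^{\T}.
\end{equation}
Let $Z=E+\diag(s)$ with $E$ hollow, and let $\sigma=(s_p)_{p\in\bbI\setminus\{0\}}$. The implicit function theorem solves
\[
\langle\Lambda,S(Z)\rangle=0,\qquad \Pi S(Z)=0
\]
uniquely near the origin for $s_0$ and the anchor variables, as smooth functions of $(E,\sigma)$. Indeed, the relevant Jacobian is block triangular, with diagonal blocks $L_{00}=1$ and the isomorphism $(s_l)\mapsto\sum_ls_lu_lu_l^{\T}$ onto $\mathbb{U}$. After this substitution, $S(Z)=0$ becomes the single equation
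\[
\chi(E,\sigma):=\langle\Omega,S(Z)\rangle=0.
\]
By (\ref{eq:S}), $\chi(0,\sigma)=-\eta^2\psi(t)$, where $\sigma\mapsto t$ parametrizes $\{\lambda=0\}$ near the origin. Since $V\Omega V^{\T}$ is hollow, we also have
\begin{equation}\label{eq:partial}
\frac{\partial\chi}{\partial E_{ij}}(0,0)=2(V\Omega V^{\T})_{ij}\qquad(i<j).
\end{equation}
This number is positive when both indices lie in $\bbI$. For $k=3$ it is positive for every pair.

Suppose that $\alpha(\Gamma)\ge r$. Then $\chi(0,\cdot)$ takes both signs in every ball around zero. For any such small ball, $\chi(E,\cdot)$ has a zero in it for all sufficiently small $E$. Hence $M$ is $k$-stable.

Suppose that $\alpha(\Gamma)<r$. Then $\chi(0,\cdot)\le0$ near zero. The positive derivatives in (\ref{eq:partial}) remain positive near the origin. Making one off-diagonal entry within $\bbI$ slightly smaller thus gives $\chi(E,\cdot)<0$ on a fixed neighborhood of zero, so $M$ is not $k$-stable. For $k=3$, the same argument shows that
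\begin{equation}\label{eq:neg}
\text{$M+Z$ has nullity at most two for all small $Z$ with negative off-diagonal entries.}
\end{equation}

\emph{Step 3: a rational factor.} Symmetric Gaussian elimination expresses $M$ as a positive rational combination of outer products of rational vectors. A positive rational $n_1/n_2=n_1n_2/n_2^2$ is a sum of polynomially many rational squares: expand $n_1n_2$ in binary, and write each power of two as a sum of one or two squares. We obtain $M=P_0^{\T}P_0$, with $P_0$ rational and having some number $d$ of rows. Append as further columns a rational orthogonal basis of the orthogonal complement of its range. This produces, in polynomial time, a matrix $P\in\Q^{d\times(d+k)}$ with $P^{\T}P=M\oplus\Delta$, where $\Delta$ is diagonal and positive definite.

For a small symmetric perturbation with blocks $Z,Y,Z'$, the Schur complement of
\[
\begin{pmatrix}M+Z&Y\\Y^{\T}&\Delta+Z'\end{pmatrix}
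\qquad\text{is}\qquad M+Z-Y(\Delta+Z')^{-1}Y^{\T}.
\]
The last term is small, does not depend on $Z$, and vanishes when $Y=0$. Therefore $M\oplus\Delta$ is $k$-stable if and only if $M$ is. Since $J_{\FM}(P)\ne0$, Lemmas~\ref{lem:universal} and~\ref{lem:gram} show that (a) and (b) are each equivalent to $\alpha(\Gamma)\ge r$.

\emph{Step 4: the ReLU loss.} Let $k=3$. If $\alpha(\Gamma)\ge r$, then (b) holds, and hence so do (c) and (d). Suppose that $\alpha(\Gamma)<r$. If the perturbation in Step~3 has negative off-diagonal entries, the Neumann series shows that $(\Delta+Z')^{-1}$ is entrywise nonnegative. Then $Y(\Delta+Z')^{-1}Y^{\T}$ is entrywise nonnegative too, and (\ref{eq:neg}) applies to the Schur complement. Every Gram matrix of $d+3$ vectors in $\R^d$ has nullity at least three, so $P$ is jammed.

The range of a stress lies in $\ker P$, so each stress is $V\Theta V^{\T}\oplus0$ for some symmetric $\Theta$. Its zero diagonal gives more than four distinct roots of $v(\delta)^{\T}\Theta v(\delta)$, a polynomial of degree at most four. This polynomial vanishes identically, which forces $\Theta\in\R\Omega$. All off-diagonal entries of $V\Omega V^{\T}$ are positive, so Lemma~\ref{lem:jam} applies. Thus (c) and (d) both fail.
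\end{proof}

We end this subsection by comparing Theorem~\ref{thm:three} with the closest earlier results.
\begin{itemize}
\item The criteria for openness of matrix multiplication in~\cite{Behrends,NR,LKB} involve only ranks, and the Gram map is always open onto its range~\cite{NR}. The hardness comes entirely from discarding the diagonal of the Gram matrix.
\item Stationarity testing is known to be hard for piecewise affine functions and shallow convolutional networks~\cite{TS23,TS25,Ye}. There the difficulty lies in the combinatorics of the pieces. In our instances for (c) and (d), the loss is separable and the Jacobian has corank one. The answer is decided by a fourth-order term.
\item Tun\c{c}el, Vavasis and Xu~\cite{TVX} proved that it is NP-hard to choose a diagonal that makes a matrix PSD of least rank. In our problem a valid diagonal is given, the nullity is fixed, and the question is whether a nearby diagonal exists after each small perturbation.
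\item The passage from copositivity to local minimality of a quartic form is due to Murty and Kabadi~\cite{MK}. The work here lies in making such a form appear in the FM with $k=3$.
\end{itemize}

\subsection{Completeness for sparse matrix factorization}

In the preceding instances, local surjectivity came down to a sign change of one function. Missing entries allow us to encode a quantifier alternation.

\begin{theorem}\label{thm:sparse}
Fix $d\ge2$. Given $\bbD\subseteq[m]\times[n]$ and rational $(X,Y)$, it is $\forall\exists\R$-complete to decide whether $\MF$ is locally surjective at $(X,Y)$, and likewise whether the chain rule holds universally there. For any fixed $\gamma>0$, both problems are also $\forall\exists\R$-complete when $d$ is part of the input and $d\ge m+n-(m+n)^\gamma$.
\end{theorem}

We prepare the reduction with a statement about polynomial maps. A preimage is \emph{regular} if the derivative is surjective there.

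\begin{lemma}\label{lem:cone}
From a sentence (\ref{eq:sentence}) one can compute in polynomial time a circuit for a homogeneous polynomial map $\Phi$ of positive degree, with the following properties. The circuit starts from the variables and uses sums, products and rational multiples. If the sentence is true, every nonzero vector has a regular preimage under $(t,z)\mapsto t\Phi(z)$, where $t\in\R$. If it is false, some nonzero vector has no preimage.
\end{lemma}

\begin{proof}
The function $s\mapsto2s^2/(1+s^4)$ maps both $\R$ and $[0,1]$ onto $[0,1]$. Substitute it for each variable of $f$ and clear the positive denominators, obtaining a polynomial $\tilde f$. For real $a,b$, put
\[
F(u,w,a,b)=\frac{1}{4(p+1)}\big(u,\ a^2\tilde f(u,w)-b^2\big)\in\R^{p+1}.
\]
If the sentence is true, every vector has a preimage with $\tilde f(u,w)>0$ and $a\ne0$, and this preimage is regular. If it is false, $F$ omits $v^*=(u^*,1)/(4(p+1))$ for some $u^*\in[0,1]^p$. Note that $\|v^*\|\le1/4$.

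Next let $\pi(v)=\big(1-\|v\|^2,\ (1+\|v\|^2)v\big)$. The ratio of its two components,
\[
v\mapsto\frac{1+\|v\|^2}{1-\|v\|^2}\,v,
\]
is a diffeomorphism from the open unit ball onto $\R^{p+1}$. On the unit sphere, $\pi(v)=(0,2v)$ and the first component has nonzero radial derivative. So every nonzero vector has a regular preimage under $(t,v)\mapsto t\pi(v)$. The ratio has norm greater than one outside the unit ball and less than one at $v^*$. Hence $t\pi(v)=\pi(v^*)$ forces $v=v^*$.

The map $\pi\circ F$ has a circuit of polynomial size and polynomial formal degree $D$, counting constants as having degree one. Homogenizing it gate by gate gives a circuit of the required kind for
\[
\Phi(z_0,z')=z_0^{D+1}(\pi\circ F)(z'/z_0).
\]
This map vanishes when $z_0=0$. If the sentence is true, regular preimages exist with $z_0=1$. If it is false, $\pi(v^*)$ has no preimage.
\end{proof}

We simulate this circuit by geometric constraints, in the tradition of Mn\"ev's universality theorem~\cite{Mnev}. Local surjectivity requires the simulation to tolerate a perturbation of every constraint. The regular preimages are what make this possible.

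\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Lemma~\ref{lem:universal}, it suffices to treat local surjectivity: a zero Jacobian is easy to detect, and it does not occur in the instances below.

\emph{Step 1: membership.} We remove two quantifiers by the method of B\"urgisser and Cucker~\cite{BC}. For a quadratic map $\HI$, local surjectivity at $x$ reads $\forall t>0\ \exists r>0:\varphi(t,r)$. Here $\varphi$ is the $\forall\exists$-formula for $\HI(x)+r\bbB\subseteq\HI(x+t\bbB)$.

Consider a subset of $\R$ defined by a formula of size $l$, with bounded degree and a bounded number of quantifier blocks. By quantifier elimination~\cite[Chapter~14]{BPR}, its boundary points are roots of nonzero integer polynomials with coefficients of bit size $2^{l^{O(1)}}$. Its nonzero boundary points therefore exceed $2^{-2^{l^{O(1)}}}$ in absolute value. The positive $t$ for which no $r$ works form an initial interval, so it suffices to test one value $t_0$ defined by polynomially many squarings of $1/2$. By the same argument for $\{r>0:\varphi(t_0,r)\}$, it suffices to test one such value $r_0$. Putting the squaring variables in the universal block turns $\varphi(t_0,r_0)$ into a $\forall\exists$-sentence of polynomial size.

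\emph{Step 2: simulating the circuit for $d=2$.} Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be given by Lemma~\ref{lem:cone}. View $\bbD$ as a bipartite graph with the $x_i$ on the left and the $y_j$ on the right. We construct it together with vectors depending on $z$ near zero, keeping the inner product on each edge constant.

Begin with two right vertices $e_1,e_2$, called the \emph{frame}. For each variable $z_i$, add a left vertex $(1+z_i)e_1$ joined only to the frame vertex $e_2$. A \emph{move} takes two vertices $b,b'$ on one side, linearly independent at $z=0$, and rational values $(\beta,\beta')$. It adds a vertex $c$ on the other side, joined to both and determined by $b^{\T}c=\beta$ and $b'^{\T}c=\beta'$. At most three moves produce any constant rational vector on either side. If $v$ is constant and $v^{\T}c\ne0$ at $z=0$, a move from $c$ and a nonzero constant vector orthogonal to $v$ produces
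\[
\iota_v(c)=v/(v^{\T}c).
\]

Call a function $s(z)$ with $s(0)\ne0$ \emph{available} if $se_1$ can be produced on the left. Nonzero rational constants and the functions $1+z_i$ are available. Given available $s,s'$, each of the following takes a bounded number of moves.
\begin{itemize}
\item On the right we obtain $e_1/s=\iota_{e_1}(se_1)$ and $e_2/s'=\iota_{e_2}\iota_{e_2}\iota_{\one}(s'e_1)$. A move from these gives $(\beta s,\beta's')$ on the left.
\item Applying $\iota_{e_1}\iota_{\one}$ to this vector shows that $\beta s+\beta's'$ is available if it is nonzero at the origin.
\item A move from the left vertices $(s,s')$ and $e_2$ with values $(0,-1)$ gives $(s'/s,-1)$. Applying $\iota_{e_1}$ shows that $s/s'$ is available. Hence $ss'=s/(1/s')$ is available too.
\end{itemize}
It follows by induction that $1+\phi$ is available for every gate $\phi$ of the circuit. Indeed, with $s=1+\phi$ and $s'=1+\phi'$, we have
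\[
1+\beta\phi=\beta s+(1-\beta),\qquad 1+\phi+\phi'=(s+s')-1,\qquad 1+\phi\phi'=(ss'+2)-(s+s').
\]

Set $\Phi_0=0$. For $0\le i\le N$, a move from the left vertices $(1+\Phi_i,1)$ and $e_1$ with values $(1,1)$ gives $(1,-\Phi_i)$. A move from this vertex and the frame vertex $e_2$ with values $(0,1)$ gives the left vertex $o_i=(\Phi_i,1)$. Finally add a right vertex $y_*=0$ joined to $o_0,\dots,o_N$. Our instance $(X,Y)$ is this configuration at $z=0$. It is rational and has polynomial size.

\emph{Step 3: correctness.} The transformations $(X,Y)\mapsto(G^{-\T}X,GY)$, with $G$ invertible, preserve $\MF$. We may therefore hold the frame fixed when testing local surjectivity. Let $\eps$ list the changes of the inner products on the edges that do not meet $y_*$. Each move solves a nonsingular linear system, so $(z,\eps,y_*)$ are smooth local coordinates for all vectors outside the frame. In these coordinates,
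\[
o_i=\rho_i\,\big(\tilde\Phi_i(z,\eps),\,1\big),\qquad \tilde\Phi_i(z,0)=\Phi_i(z).
\]
Here $\rho_i\approx1$ is the value on the edge from $o_i$ to the frame, so it does not depend on $z$. Write $y_*=(t,t')$. Attaining the values $\zeta_0,\dots,\zeta_N$ on the edges at $y_*$ amounts to $t'=\zeta_0/\rho_0-t\tilde\Phi_0$ together with
\begin{equation}\label{eq:last}
t\,\big(\tilde\Phi_i(z,\eps)-\tilde\Phi_0(z,\eps)\big)=\omega_i\quad(i\in[N]),\qquad\text{where }\omega_i=\zeta_i/\rho_i-\zeta_0/\rho_0.
\end{equation}

If the sentence is false, take $\eps=0$, $\zeta_0=0$, and $\omega$ an arbitrarily small nonzero multiple of the omitted vector. Then (\ref{eq:last}) has no solution, and local surjectivity fails.

If the sentence is true, fix a small $\theta>0$. By homogeneity, every unit vector $\omega$ has a regular preimage $(t,z)$ with $\|z\|<\theta$. The implicit function theorem solves (\ref{eq:last}) near this preimage for all nearby $\omega$ and all small $\eps$. By compactness of the sphere, there are $\theta',t_{\max}>0$ such that (\ref{eq:last}) has a solution with $\|z\|<\theta$ and $|t|\le t_{\max}$ whenever $\|\omega\|=1$ and $\|\eps\|\le\theta'$. Rescaling $t$ solves it for every $\omega$, with $|t|\le t_{\max}\|\omega\|$. This proves local surjectivity.

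\emph{Step 4: raising the dimension.} Embed an instance in $\R^{d+1}$, and add a left vertex $e_{d+1}$ joined to every right vertex. If the old instance is locally surjective, so is the new one, since the last coordinates of the right vertices control the new edges. Conversely, prescribe zero on the new edges. After a transformation with $G$ near $I$, any nearby solution has its new vertex at $e_{d+1}$. Its right vertices then lie in $\R^d$, and dropping the last coordinate solves the old instance.

This operation thus preserves the answer and increases both $d$ and $m+n$ by one. A constant number of repetitions reaches any fixed $d$, and polynomially many achieve $m+n-d\le(m+n)^\gamma$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The FM condition $d\ge2d_0-1$ of Guan and So can be lowered to $d\ge d_0-1$. At $d=d_0-2$ it gives way to an efficient pointwise test. At $d=d_0-3$ no such test exists unless $\mathrm{P}=\mathrm{NP}$, even for a separable piecewise-linear loss. The one concave term in that loss is needed, because convex losses always satisfy the chain rule~\cite[Theorem~2.3.10]{Clarke}. For sparse MF with fixed $d\ge2$, the pointwise question for all locally Lipschitz losses is $\forall\exists\R$-complete.

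These are worst-case results about specially constructed singular points, and they leave room for useful sufficient conditions. Three questions remain. First, for the FM with fixed $k\ge3$, we have NP-hardness and, by Step~1 of the last proof, membership in $\forall\exists\R$, but not the exact class. Second, Theorem~\ref{thm:two} concerns all losses at once, and we have not determined the complexity for a given separable loss at $d=d_0-2$. Third, Theorem~\ref{thm:sparse} concerns one point, and does not settle how hard it is to compute, from $\bbD$, the least $d$ for which $\MF$ is locally surjective everywhere.

\begin{thebibliography}{99}

\bibitem{TS23} L.~Tian and A.~M.-C. So, ``Testing stationarity concepts for ReLU networks: Hardness, regularity, and robust algorithms,'' arXiv:2302.12261, 2023.

\bibitem{GS} J.~Guan and A.~M.-C. So, ``On subdifferential chain rule of matrix factorization and beyond,'' arXiv:2410.05022, 2024.

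\bibitem{Behrends} E.~Behrends, ``Where is matrix multiplication locally open?,'' \emph{Linear Algebra Appl.}, vol.~517, pp.~167--176, 2017.

\bibitem{NR} M.~Nouiehed and M.~Razaviyayn, ``Learning deep models: Critical points and local openness,'' arXiv:1803.02968, version of 2023.

\bibitem{Clarke} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, pp.~533--540, 1965.

\bibitem{SS} M.~Schaefer and D.~\v{S}tefankovi\v{c}, ``Beyond the existential theory of the reals,'' \emph{Theory Comput. Syst.}, vol.~68, pp.~195--226, 2024.

\bibitem{CW} R.~Connelly and W.~Whiteley, ``Second-order rigidity and prestress stability for tensegrity frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~9, pp.~453--491, 1996.

\bibitem{NGTB} L.~Ning, T.~T. Georgiou, A.~Tannenbaum, and S.~P. Boyd, ``Linear models based on noisy data and the Frisch scheme,'' arXiv:1304.3877, 2013.

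\bibitem{TVX} L.~Tun\c{c}el, S.~A. Vavasis, and J.~Xu, ``Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices,'' arXiv:2209.05678, 2022.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal, ``The effect of smooth parametrizations on nonconvex optimization landscapes,'' \emph{Math. Program.}, vol.~209, pp.~63--111, 2025.

\bibitem{TS25} L.~Tian and A.~M.-C. So, ``Testing approximate stationarity concepts for piecewise affine functions,'' in \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem{Ye} Y.~Ye, ``Parameterized complexity of stationarity testing for piecewise-affine functions and shallow CNN losses,'' arXiv:2605.10219, 2026.

\bibitem{MK} K.~G. Murty and S.~N. Kabadi, ``Some NP-complete problems in quadratic and nonlinear programming,'' \emph{Math. Program.}, vol.~39, pp.~117--129, 1987.

\bibitem{Mnev} N.~E. Mn\"ev, ``The universality theorems on the classification problem of configuration varieties and convex polytopes varieties,'' in \emph{Lecture Notes in Math.}, vol.~1346, pp.~527--543, Springer, 1988.

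\bibitem{BC} P.~B\"urgisser and F.~Cucker, ``Exotic quantifiers, complexity classes, and complete problems,'' \emph{Found. Comput. Math.}, vol.~9, pp.~135--170, 2009.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\end{thebibliography}

\end{document}
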